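# Approximate Synchrony and Its Rigidity for Controllable Driftless Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A synchronous model keeps the uncorrected error of an observer exactly constant, and a controllable system has one only if it is *fundamental*, that is, induced by a Lie group action. This paper asks how many more systems can be treated if the error is allowed to move a little. We answer the question for smooth, controllable, driftless systems and finite-dimensional input-affine models, both with complete input vector fields. If the uncorrected error is Lyapunov stable at one point, uniformly in the input, then the system is already fundamental. On a compact Riemannian manifold there is a positive threshold, independent of the system and the model, such that the error can be held closer than the threshold to its initial value if and only if the system is a quotient, of a specified form, of the product of a fundamental system and uncoupled phase oscillators. If such a system is not fundamental, then a tolerance $\varepsilon$ costs a model of dimension of order exactly $1/\varepsilon$, for normalised error functions. On $\mathrm{SO}(3)$ and on spheres of dimension at least two, the least worst-case displacement of the error is either $0$ or $\pi$. Three examples illustrate the results and their hypotheses.

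## 1 Introduction

Many observers with almost-global convergence, including designs for attitude estimation [3] and inertial navigation [4], use an error that does not move until a correction is applied. Lageman, Trumpf and Mahony called this property *synchrony* [2]. Van Goor and Mahony [1] determined when it is available: a controllable system admits a synchronous model exactly when it is *fundamental*, meaning that its vector fields come from a transitive Lie group action. Their theorem is a global relative of the Lie–Scheffers theorem on superposition rules [5]. Subsequent work has weakened the symmetry required of a system [6] and developed a general theory of error maps [7]. In a related direction, constant errors have been obtained for general systems from transformations that depend on time and on a given input signal [8].

Being fundamental is a fragile property, which an arbitrarily small change of the vector fields can destroy. Exact synchrony is also more than a designer usually needs. It would be enough for a small error to remain small, or for every error to stay within a fixed tolerance of its initial value, whatever the input. Since the dimension of the model may be chosen freely, one might expect that a large enough model achieves this for any system. As far as we are aware, this question has not been studied. The argument in [1] does not apply to it, because that argument takes Lie brackets of an exact differential identity, and a bound on the error supplies no such identity.

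In this paper we answer the question for controllable driftless systems and input-affine models with complete input vector fields. We call the worst-case displacement of the uncorrected error, over all initial states, inputs and times, the *slip* of the model. There are three main results.

1. On any connected manifold, a model with uniformly stable error exists if and only if the system is fundamental (Theorem 5.1).
2. On a compact Riemannian manifold $\mathcal M$, either every model has slip at least a constant $w(\mathcal M)>0$, or the slip can be made arbitrarily small. The second case occurs exactly for *quasi-fundamental* systems, whose universal cover splits into a fundamental system and uncoupled phase oscillators. On Euclidean space the same holds with $w=\infty$ (Theorem 6.2).
3. On a compact manifold, the least dimension of a normalised model with slip at most $\varepsilon<w(\mathcal M)$ is bounded, of order $1/\varepsilon$, or infinite. No other rate occurs (Theorem 6.4).

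The exception for oscillators has a simple source. Trajectories of a scalar system cannot cross, so finitely many simulated trajectories confine all the others. The work lies in showing that this is the only way to confine the error without a symmetry. No analyticity is assumed.

The threshold is in the spirit of Newman's theorem that periodic maps cannot have uniformly small orbits [9]. The proofs borrow the use of derivation-stable ideals from the theory of transitive Lie algebras [10], an argument with powers of linear forms from web geometry [11], and a sweeping argument modelled on Segre sets in CR geometry [12].

Section 2 collects background material, and Section 3 defines slip and uniform stability. Section 4 identifies the directions in which no model can hold the error still. Section 5 derives the necessary conditions. Section 6 constructs the models and completes the classification, and Section 7 gives the examples.

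## 2 Preliminaries

### 2.1 Smooth Manifolds

Manifolds are smooth, finite-dimensional, Hausdorff, second countable and without boundary. The state space $\mathcal M$ is connected, of dimension $m\ge1$. The flow of a vector field $g$ is $\mathfrak F^t_g$, and $g\theta$ is the derivative of a function $\theta$ along $g$. The $p$-jet at $\xi$ is $j^p_\xi$. A function or section is *flat* at $\xi$ if its Taylor series there is zero.

We will need two elementary lemmas.

**Lemma 2.1.** Let $V$ be a vector space of smooth sections of a vector bundle over a connected manifold. Suppose that $j^p_\xi V$ and $j^{p+1}_\xi V$ have the same dimension $d$, independent of $\xi$. Then $j^p_\xi$ is injective on $V$ for every $\xi$. □

*Proof.* Near a given point choose $s_1,\dots,s_d\in V$ with independent $p$-jets. Any $s\in V$ satisfies $j^{p+1}s=\sum c_i\,j^{p+1}s_i$ with smooth coefficients. Differentiate the identities $\partial^\alpha s=\sum c_i\partial^\alpha s_i$ for $|\alpha|\le p$ and compare with those of the next order. This gives $\sum(\mathrm dc_i)\,j^ps_i=0$, so the $c_i$ are locally constant. The set where $j^ps=0$ is therefore both open and closed. ∎

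**Lemma 2.2.** Let $\theta_1,\dots,\theta_p$, $p\geq 2$, be smooth functions that vanish at $\xi$ and have pairwise independent differentials there. Suppose that $\sum_jc_j\cdot(a_j\circ\theta_j)=0$ near $\xi$, where the $c_j$ and $a_j$ are smooth and each $c_j(\xi)\ne0$. If every $a_j$ has zero $p$-jet at $0$, then every $a_j$ is flat at $0$. □

*Proof.* Otherwise let $q>p$ be the least order of vanishing among the $a_j$, and put $\alpha_j=\mathrm d\theta_j(\xi)$. The Taylor terms of degree $q$ give $\sum\lambda_j\alpha_j^q=0$, where, say, $\lambda_1\neq0$. For each $j>1$ choose a vector annihilated by $\alpha_j$ but not by $\alpha_1$. Differentiating once along each of these vectors removes every term except the first, which remains nonzero. This is a contradiction. ∎

### 2.2 Systems

A *kinematic system* is a system
$$\dot\xi=f_v(\xi)=\sum_{i=1}^\ell v_if_i(\xi),\qquad v\in\mathbb R^\ell,$$
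whose vector fields $f_i$ are smooth and complete, and which is controllable in the sense that their Lie algebra spans every tangent space. Inputs are piecewise continuous. Following [1], $f$ is *fundamental* if there are a transitive right action $\phi$ of a Lie group $\mathbf G$ and a linear map $\Lambda:\mathbb R^\ell\to\mathfrak g$ with $f_v(\xi)=\mathrm D\phi_\xi(I)[\Lambda(v)]$.

Let $\Gamma$ be the group generated by the flows of the $f_i$. We call the fields $\gamma_*f_i$, $\gamma\in\Gamma$, the *generators*. Their flows lie in $\Gamma$. The Lie algebra $\mathfrak L$ that they generate is the *saturated algebra* of $f$, and it is $\Gamma$-invariant. A subspace of finite codimension in $\mathfrak L$ is called *cofinite*.

The *orbit* of a point under a family of vector fields is the set reached by concatenating their integral curves in either direction. For any complete fields $f_i$, controllable or not, Sussmann's theorem [13] says that each orbit is a connected immersed submanifold with tangent spaces $\mathfrak L(\xi)$, and that the generators already span these spaces. In particular, integral curves of elements of $\mathfrak L$ remain in one orbit.

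For a kinematic system, $\Gamma$ is transitive. Composing short flows of $m$ generators gives a smooth family
$$\gamma_\zeta\in\Gamma,\qquad\gamma_\zeta(\xi)=\zeta,\qquad\gamma_\xi=\mathrm{id},\tag{1}$$
defined for $\zeta$ near any given $\xi$. Hence a $\Gamma$-invariant field of tangent subspaces $\mathcal D$ is a smooth distribution of constant rank, and $[\mathfrak L,\mathcal D]\subset\mathcal D$.

A kinematic system is fundamental if and only if $\dim\mathfrak L<\infty$. Necessity holds because the fundamental vector fields of an action are invariant under the action. Sufficiency follows from Palais' theorem [14, Ch. IV]: a finite-dimensional Lie algebra generated by complete vector fields is the algebra of fundamental vector fields of an action of a connected Lie group.

### 2.3 Foliations and Width

Suppose that a foliation of a connected manifold is preserved by the flows of a family of complete vector fields that spans every tangent space. Molino's theorem states that the closures of its leaves are the fibres of a smooth, locally trivial fibration. Compactness is not required; see [15] and [16, Remarks 2.2(5)]. The theorem applies to every $\Gamma$-invariant foliation.

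**Definition 2.3 (Width).** The *width* $w(\mathcal M)$ of a Riemannian manifold is the infimum of $\sup_b\operatorname{diam}\rho^{-1}(b)$ over all smooth, locally trivial fibrations $\rho:\mathcal M\to\mathcal B$ with connected fibres of positive dimension. The base may be a point, and diameters are measured in $\mathcal M$. □

This is a variant of the Urysohn width [17].

**Lemma 2.4.** The width is positive. For Euclidean space, the unit spheres, and $\mathrm{SO}(3)$ with the rotation-angle metric,
$$w(\mathbb R^m)=\infty,\qquad w(\mathrm S^m)=w(\mathrm{SO}(3))=\pi.\qquad\square$$

*Proof.* Embed an $m$-cube in $\mathcal M$. Some fibre must meet two opposite faces. Otherwise, pulling back a sufficiently fine open cover of $\mathcal B$ of multiplicity at most $\dim\mathcal B+1\le m$ would contradict Lebesgue's covering theorem. This proves positivity, and large cubes give $w(\mathbb R^m)=\infty$.

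A continuous map from $\mathrm S^m$ to a closed manifold of smaller dimension identifies an antipodal pair [18, Theorem 33.1]. Thus $w(\mathrm S^m)=\pi$.

For $\mathrm{SO}(3)$, some fibre contains a loop that is not contractible in $\mathrm{SO}(3)$. Otherwise $\rho$ would be injective on fundamental groups, and its lift $\mathrm S^3\to\widetilde{\mathcal B}$ to universal covers would separate all antipodal pairs. The loop lifts to a path of unit quaternions from $q$ to $-q$, which passes through a quaternion orthogonal to $q$. The two corresponding rotations are at distance $\pi$. ∎

## 3 Approximately Synchronous Models

This section introduces two relaxations of synchrony. It then reduces their study to that of cofinite subspaces of $\mathfrak L$.

As in [1], an *error function* is a smooth map $e:\mathcal G\times\mathcal M\to\mathcal M$ such that each $e_{\hat X}=e(\hat X,\cdot)$ is a diffeomorphism and each map $\hat X\mapsto e_{\hat X}^{-1}(\mathring\xi)$ is a surjective submersion.

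**Definition 3.1 (Model).** A *model* for a kinematic system $f$ consists of a system $f^\dagger_v=f_0^\dagger+\sum v_if_i^\dagger$ on a manifold $\mathcal G$ with $f_1^\dagger,\dots,f^\dagger_\ell$ complete, an error function $e$, and an initial state $\hat X_0\in\mathcal G$. Its *dimension* is $\dim\mathcal G$. We write $e_0=e_{\hat X_0}$, and call the model *normalised* if $e_0=\mathrm{id}$. □

Write $e(t)=e(\hat X(t),\xi(t))$, where the two systems receive the same input and $\hat X(0)=\hat X_0$. The time $t\geq0$ ranges over the interval on which both solutions exist.

**Definition 3.2 (Stability and Slip).** A model has *uniformly stable error* if there is a point $\mathring\xi$ with the following property. For every neighbourhood $U$ of $\mathring\xi$ there is a neighbourhood $U'$ such that $e(0)\in U'$ implies $e(t)\in U$ for all inputs and times.

If $\mathcal M$ is Riemannian, the *slip* of the model is
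$$\sigma=\sup_{\xi(0),\,v,\,t}\operatorname{dist}\big(e(t),e(0)\big)\in[0,\infty].\qquad\square$$

For a fundamental system, the model $\dot{\hat X}=\hat X\Lambda(v)$, $e=\phi(\hat X^{-1},\xi)$, $\hat X_0=I$ has constant error [1]. It is normalised, has uniformly stable error, and has zero slip.

The next lemma considers inputs that return the model to its initial state while moving the system.

**Lemma 3.3.** For every model there is a subspace $\mathfrak h\subset\mathfrak L$, of codimension at most $\dim\mathcal G$, with the following property. If $\xi'$ lies in the $\mathfrak h$-orbit of $\xi$, then $e_0(\xi')$ is a limit of errors reached from the initial state $\xi(0)=\xi$. In particular, $\operatorname{dist}(e_0(\xi),e_0(\xi'))\le\sigma$. □

*Proof.* Let $\mathfrak L^\times$ be the saturated algebra of the fields $(f_i^\dagger,f_i)$, $i=1,\dots,\ell$, on $\mathcal G\times\mathcal M$. It consists of pairs $(g^\dagger,g)$ and projects onto $\mathfrak L$. The subspace
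$$\mathfrak h=\{g\mid(g^\dagger,g)\in\mathfrak L^\times\text{ for some }g^\dagger\text{ with }g^\dagger(\hat X_0)=0\}$$
has codimension at most $\dim\mathcal G$.

If $\xi'$ lies in the $\mathfrak h$-orbit of $\xi$, then $(\hat X_0,\xi)$ and $(\hat X_0,\xi')$ are joined by integral curves of $\mathfrak L^\times$. By Sussmann's theorem, some piecewise constant input $v$ on an interval $[0,T]$ steers the first point to the second when $f_0^\dagger$ is omitted. Now restore $f_0^\dagger$ and apply the input $\lambda v(\lambda t)$ on $[0,T/\lambda]$. The system still ends at $\xi'$, and the final state of the model tends to $\hat X_0$ as $\lambda\to\infty$. ∎

## 4 Obstructions to Approximate Synchrony

By Lemma 3.3, a model with small slip yields a cofinite subspace with small orbits. In this section we construct a foliation, depending only on the kinematic system $f$, along which no cofinite subspace can be confined.

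### 4.1 The Residual Distribution

The first step separates the largest finite-dimensional part of the dynamics from the rest.

**Lemma 4.1.** There is a $\Gamma$-invariant integrable distribution $\mathcal D$, of some rank $r$, with the following properties.

1. The subspace $\mathfrak I$ of fields in $\mathfrak L$ that are everywhere tangent to $\mathcal D$ is cofinite.
2. For every cofinite $\mathfrak u\subset\mathfrak I$ and every $\xi$, there are $g_1,\dots,g_r\in\mathfrak u$ such that $g_1\wedge\dots\wedge g_r$ is not flat at $\xi$.
3. If $\theta$ is smooth near $\xi$, and $g\theta$ is flat at $\xi$ for all $g$ in some cofinite subspace, then $\mathrm d\theta$ vanishes on $\mathcal D_\xi$.

The system is fundamental if and only if $r=0$. □

*Proof.* Let $R$ be the ring of formal power series at $\xi$, and let $\mathbb K$ be its field of fractions. We use the following fact twice:

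(∗) An ideal of $R$ that is stable under differentiation along every $g\in\mathfrak L$ is either $0$ or $R$.

Indeed, controllability makes each coordinate derivation an $R$-linear combination of elements of $\mathfrak L$, and every nonzero series has a derivative of some order that is a unit.

For a subspace $\mathfrak u\subset\mathfrak L$, let $\langle\mathfrak u\rangle\subset\mathbb K^m$ be the $\mathbb K$-span of its Taylor series. Choose a cofinite $\mathfrak u_0$ for which $W=\langle\mathfrak u_0\rangle$ has the least possible dimension $r$. By minimality,
$$W=\langle\mathfrak u\cap\mathfrak u_0\rangle\subset\langle\mathfrak u\rangle\quad\text{for every cofinite }\mathfrak u.\tag{2}$$
So $W$ does not depend on the choice of $\mathfrak u_0$. For $g\in\mathfrak L$, applying (2) to $\mathfrak u=\{u\mid[g,u]\in\mathfrak u_0\}$ gives $[g,W]\subset W$.

Suppose that $r>0$. Since $R$ is a unique factorisation domain, the line $\bigwedge^rW$ is spanned by an element $\omega$ whose coefficients lie in $R$ and have no common factor. Its Lie derivative along $g\in\mathfrak L$ is $c\,\omega$ for some $c\in\mathbb K$. This derivative has coefficients in $R$, so $c\in R$. The ideal generated by the coefficients of $\omega$ is therefore stable under $g$. By (∗), one coefficient is a unit. By Cramer's rule, $W\cap R^m$ then has an $R$-basis of $r$ elements whose values at $\xi$ are independent.

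Let $\mathcal D_\xi$ be the space of values at $\xi$ of $W\cap R^m$. The construction is canonical, so $\mathcal D$ is $\Gamma$-invariant and hence a smooth distribution of rank $r$. Consider the ideal generated by the series $\beta(u)$, where $u\in W\cap R^m$ and $\beta$ is a smooth local one-form annihilating $\mathcal D$. This ideal is proper. It is stable under $\mathfrak L$, because both $W$ and $\mathcal D$ are. By (∗) it is zero.

Let $V$ be the image of $\mathfrak L$ in the sections of $\mathrm T\mathcal M/\mathcal D$. We have just shown that the image of $\mathfrak u_0$ is flat at $\xi$. The numbers $\dim j^p_\xi V$ are therefore bounded in $p$, and by transitivity they do not depend on $\xi$. Lemma 2.1 gives $\dim V<\infty$, which is property 1. Properties 2 and 3 follow from (2).

By property 2, $\mathfrak I$ spans $\mathcal D$ on a dense open set. Since $[\mathfrak I,\mathcal D]\subset\mathcal D$, the distribution is involutive on that set, and hence everywhere. Finally, $r=0$ gives $\mathfrak I=0$ and $\dim\mathfrak L<\infty$. Conversely, if $\dim\mathfrak L<\infty$, one may take $\mathfrak u_0=0$. ∎

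### 4.2 Phases

We next single out the scalar subsystems that involve the residual directions.

**Definition 4.2 (Phase).** A *phase* is a smooth function $\theta$ on an open subset of $\mathcal M$ such that $\mathrm d\theta|_{\mathcal D}$ is nowhere zero and $\mathrm d(g\theta)\wedge\mathrm d\theta=0$ for all $g\in\mathfrak L$. The kernels $\ker\mathrm d\theta(\xi)$ are called *phase hyperplanes*. □

Locally, each $g\theta$ is a function of $\theta$ alone. Short flows of elements of $\mathfrak L$ therefore preserve the foliation by level sets of $\theta$.

**Lemma 4.3.** If phases $\theta_1,\dots,\theta_p$ have distinct hyperplanes at $\xi$, then the restrictions of their differentials to $\mathcal D_\xi$ are linearly independent. □

*Proof.* Otherwise pass to a minimal dependent family, which has $p\ge2$, and arrange that $\theta_j(\xi)=0$. The maps (1) preserve $\mathcal D$ and each $\ker\mathrm d\theta_j$, so the family is minimally dependent at all nearby points. Hence $\sum c_j\,\mathrm d\theta_j|_{\mathcal D}=0$ near $\xi$, with smooth nonvanishing $c_j$.

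For $g\in\mathfrak I$ write $g\theta_j=a_j(\theta_j)$, so that $\sum c_ja_j(\theta_j)=0$. If $j_\xi^pg=0$, then $g\theta_1$ is flat at $\xi$ by Lemma 2.2. Such fields $g$ form a cofinite subspace, which contradicts Lemma 4.1(3). ∎

There are thus at most $r$ phase hyperplanes at each point. Their number $k$ is the same at all points, since $\Gamma$ takes phases to phases. Near any point they are given by $k$ phases $\theta_1,\dots,\theta_k$. Consequently
$$\mathcal E=\mathcal D\cap\ker\mathrm d\theta_1\cap\dots\cap\ker\mathrm d\theta_k\tag{3}$$
is a globally defined, $\Gamma$-invariant, integrable distribution of rank $r-k$.

The next lemma is the central step. It shows that only a phase can supply a barrier across $\mathcal D$.

**Lemma 4.4.** Let $S$ be a nonempty embedded hypersurface with $\mathcal D_\zeta\not\subset\mathrm T_\zeta S$ for all $\zeta\in S$. If some cofinite subspace is tangent to $S$, then $\mathrm T_\xi S$ is a phase hyperplane for some $\xi\in S$. □

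*Proof.* Shrink $S$ so that its normal bundle is trivial, and let $\nu(g)\in C^\infty(S)$ be the normal component of $g$. The space $V=\nu(\mathfrak L)$ has finite dimension $d$. The functions $\zeta\mapsto\dim j^p_\zeta V$, $0\le p\le d+1$, are bounded and lower semicontinuous. They are therefore all constant on some connected open subset, which we take as $S$. Two consecutive ones agree. By Lemma 2.1 there is a $p$ such that
$$g\in\mathfrak L,\quad j^p_\zeta g=0\text{ for some }\zeta\in S\quad\Longrightarrow\quad g\text{ is tangent to }S.\tag{4}$$

Fix $\xi\in S$ and a generator $g_0$ transverse to $S$ at $\xi$. We claim that every generator $g$ satisfies
$$\nu(g)=c\,\nu(g_0)\ \text{ on }S,\qquad\text{where }c=\nu(g)(\xi)/\nu(g_0)(\xi).\tag{5}$$
The implicit function theorem gives $s(\tau)$, with $s(0)=0$ and $s'(0)=-c$, such that $\gamma_\tau=\mathfrak F_{g_0}^{s(\tau)}\circ\mathfrak F_g^\tau$ maps $\xi$ into $S$ for small $\tau$. Let $\mathfrak u$ be the cofinite subspace of fields with zero $p$-jet at $\xi$. By (4), the fields in $(\gamma_\tau)_*\mathfrak u$ are tangent to $S$. Hence $\mathfrak u$ is tangent to all the hypersurfaces $\gamma_\tau^{-1}(S)$.

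Suppose that $\nu(g-cg_0)(\zeta)\neq0$ at some $\zeta\in S$. Then $(\tau,\eta)\mapsto\gamma_\tau^{-1}(\eta)$, $\eta\in S$, is a local diffeomorphism at $(0,\zeta)$. It makes $\tau$ a smooth function near $\zeta$ that is annihilated by $\mathfrak u$. Lemma 4.1(3) gives $\mathcal D_\zeta\subset\ker\mathrm d\tau(\zeta)=\mathrm T_\zeta S$, contrary to the hypothesis. This proves (5).

Define $\theta$ near $\xi$ by $\theta(\mathfrak F^t_{g_0}(\eta))=t$ for $\eta\in S$. For any generator $g$,
$$(g\theta)(\mathfrak F^t_{g_0}(\eta))=(g_t\theta)(\eta),\qquad g_t=(\mathfrak F_{g_0}^{-t})_*g.$$
The field $g_t$ is again a generator, and $g_0\theta=1$. By (5), the right side does not depend on $\eta$. So $g\theta$ is a function of $\theta$. This property passes to brackets and linear combinations, and $\theta$ is therefore a phase near $\xi$ with $\ker\mathrm d\theta(\xi)=\mathrm T_\xi S$. ∎

### 4.3 Orbits of Cofinite Subspaces

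Let $\mathfrak u\subset\mathfrak I$ be cofinite. Write $\mathcal R_{\mathfrak u}\subset\mathcal M\times\mathcal M$ for the closure of the set of pairs that lie in a common $\mathfrak u$-orbit. Call a smooth section $Y$ of $\mathcal D$ *admissible* if, at each $\zeta$, every phase hyperplane that contains $\mathfrak u(\zeta)$ also contains $Y(\zeta)$.

**Lemma 4.5.** If $\xi$ and $\xi'$ are joined by a concatenation of integral curves of admissible fields, then $(\xi,\xi')\in\mathcal R_{\mathfrak u}$. In particular, this holds for any two points on a leaf of $\mathcal E$. □

*Proof.* We may assume that $r>0$. Let $Z$ be the set of points whose $\mathfrak u$-orbit contains no point at which $\mathfrak u$ spans $\mathcal D$. It is closed and is a union of orbits. Each orbit outside $Z$ is open in its leaf of $\mathcal D$. Hence a path that is tangent to $\mathcal D$ and avoids $Z$ stays in one orbit.

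By Lemma 4.1(2), $Z$ lies locally in the zero set of a function $b$ that has a nonvanishing partial derivative of some order. Every zero of $b$ belongs to one of the hypersurfaces $\{\partial^\alpha b=0,\ \mathrm d\partial^\alpha b\ne0\}$. Thus $Z$ is covered by countably many embedded hypersurfaces, and it has empty interior.

Let $S$ be one of these hypersurfaces and let $Y$ be admissible. We show that the points whose $Y$-trajectory meets $Z\cap S$ form a meagre set. These points are values of the map $F(t,\zeta)=\mathfrak F^t_Y(\zeta)$, defined on an open subset of $\mathbb R\times S$. This map is singular exactly where $Y(\zeta)\in\mathrm T_\zeta S$. By Sard's theorem its critical values form a countable union of compact null sets, which is meagre. Let $S'\subset S$ be the open subset where $Y$ is transverse to $S$. Over $S'$ the map $F$ is a local diffeomorphism, so it suffices to show that the relatively closed set $Z\cap S'$ has empty interior in $S'$.

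Suppose that it contains a nonempty open subset $S''$. Every field in $\mathfrak u$ is tangent to $S''$, since otherwise its flow would sweep out an open subset of $Z$. The transverse field $Y$ lies in $\mathcal D$, so Lemma 4.4 applies and some $\mathrm T_\zeta S''$ is a phase hyperplane. It contains $\mathfrak u(\zeta)$ but not $Y(\zeta)$, which contradicts admissibility.

Now write $\xi'=\Phi(\xi)$, where $\Phi$ is a finite composition of flows of admissible fields, defined near $\xi$. The starting points whose concatenated trajectory meets $Z$ form a meagre set. By Baire's theorem, $\xi$ is a limit of points $\zeta$ outside this set. For each such $\zeta$, the points $\zeta$ and $\Phi(\zeta)$ lie in one $\mathfrak u$-orbit. The last assertion holds because all sections of $\mathcal E$ are admissible. ∎

## 5 Fundamental and Quasi-Fundamental Systems

We now apply Section 4 to a given model. Throughout this section $\mathfrak u=\mathfrak h\cap\mathfrak I$, where $\mathfrak h$ is supplied by Lemma 3.3.

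### 5.1 Uniformly Stable Errors

For kinematic systems, the following theorem replaces the hypothesis in [1, Theorem 5.2] that every error is constant by stability at a single point.

**Theorem 5.1.** A kinematic system has a model with uniformly stable error if and only if it is fundamental. □

*Proof.* Sufficiency was noted in Section 3. For necessity, put $\xi_0=e_0^{-1}(\mathring\xi)$. Stability and Lemma 3.3 give the following property:

(S) For each compact neighbourhood $B$ of $\xi_0$, the $\mathfrak u$-orbits of all points sufficiently near $\xi_0$ lie in $B$.

Hence $(\xi_0,\xi')\in\mathcal R_{\mathfrak u}$ forces $\xi'=\xi_0$. Lemma 4.5 gives $\mathcal E=0$, that is, $k=r$.

Suppose that $r>0$. Then there is a phase $\theta$ near $\xi_0$ with $\theta(\xi_0)=0$. By Lemma 4.1(3), some $g\in\mathfrak u$ has $g\theta=a(\theta)$ with $a$ not flat at $0$. After changing the sign of $g$ if necessary, $a>0$ on some interval $(0,\delta]$. Choose a compact neighbourhood $B$ of $\xi_0$ on which $g\theta=a(\theta)$ and $|\theta|\le\delta$. Along an integral curve of $g$ that starts with $\theta>0$, the derivative $\dot\theta$ has a positive lower bound for as long as the curve stays in $B$. The curve must therefore leave $B$. Such curves start arbitrarily near $\xi_0$, which contradicts (S). Thus $r=0$, and $f$ is fundamental. ∎

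### 5.2 Errors with Small Slip

Unlike stability, a small positive slip leaves room for phases.

**Definition 5.2 (Quasi-Fundamental System).** A kinematic system is *quasi-fundamental* if the universal cover of $\mathcal M$ can be identified with a product $\mathcal N\times\mathbb R^k$, $k\geq0$, in such a way that the following hold.

1. The lifted system is
$$\dot z=\mathrm D\phi_z(I)[\Lambda(v)],\qquad\dot\theta_j=\sum_{i=1}^\ell v_i\,a_{ij}(\theta_j),\quad j=1,\dots,k,\tag{6}$$
where the first equation is a fundamental system on $\mathcal N$, which may be a point, and each $a_{ij}$ has period $1$.
2. Every deck transformation has the form $(z,\theta)\mapsto(\kappa(z),\theta+\mu)$ with $\mu\in\mathbb Z^k$. □

We call the scalar equations in (6) *phase oscillators*. A *symmetry* of a system is a diffeomorphism that preserves each input vector field. A symmetry commutes with $\Gamma$ and preserves each element of $\mathfrak L$.

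**Lemma 5.3.** Consider a kinematic system on $\mathbb R$ that is not fundamental.

1. Its symmetry group is either trivial or, in a suitable coordinate, the group of integer translations.
2. The common zeros of a subspace of codimension $n$ in $\mathfrak L$ form at most $n$ orbits of the symmetry group. □

*Proof.* Here $r=1$. By Lemma 4.1, no cofinite subspace is flat at any point.

The symmetries commute with a transitive group, so they act freely and are increasing. The fields that vanish at $0$ vanish on its whole symmetry orbit, and would be flat at an accumulation point of that orbit. There is therefore no accumulation point. If the group is nontrivial, it is generated by the element that takes $0$ to the smallest positive point of the orbit. A diffeomorphism of $\mathbb R$ without fixed points is smoothly conjugate to the unit translation. This proves part 1.

For part 2, it suffices to show that evaluations at points of distinct symmetry orbits are independent functionals on $\mathfrak L$. Let $t=(t_1,\dots,t_p)$ be a minimal dependent family of such points. Controllability gives $p\geq2$. Let $O\subset\mathbb R^p$ be the orbit of $t$ under the diagonal action of $\Gamma$. Its tangent space at $s$ is $\{(a(s_1),\dots,a(s_p))\mid a\in\mathfrak L\}$. So $O$ is an immersed hypersurface, and near $t$ on $O$,
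$$\sum_jc_j(s)\,a(s_j)=0\qquad\text{for all }a\in\mathfrak L,$$
with smooth nonvanishing $c_j$.

If $p\ge3$, minimality shows that the coordinates $s_j$ have pairwise independent differentials on $O$ at $t$. By Lemma 2.2, every $a$ with zero $p$-jet at all the $t_j$ is flat at $t_1$. This is impossible, so $p=2$. Both projections $O\to\mathbb R$ are then local diffeomorphisms at $t$. By equivariance they are surjective local diffeomorphisms everywhere. Since $O$ is a connected curve, they are diffeomorphisms. Thus $O$ is the graph of a symmetry taking $t_1$ to $t_2$, which is a contradiction. ∎

**Theorem 5.4.** Let $f$ be a kinematic system on a complete Riemannian manifold. If some model has slip $\sigma<w(\mathcal M)$, then $f$ is quasi-fundamental. The decomposition (6) can be chosen so that no oscillator is fundamental and the symmetries of each oscillator are exactly the integer translations. □

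*Proof.* By Lemma 3.3 and continuity,
$$(\xi,\xi')\in\mathcal R_{\mathfrak u}\quad\Longrightarrow\quad\operatorname{dist}(e_0(\xi),e_0(\xi'))\le\sigma.\tag{7}$$
Since $\sigma$ is finite and the metric is complete, the points related to any given $\xi$ lie in a compact set. In particular, the fields in $\mathfrak u$ are complete.

*Step 1: $\mathcal E=0$.* Otherwise, Molino's theorem shows that the leaf closures of $\mathcal E$ are the fibres of a fibration $\rho$. These fibres are connected and have positive dimension. By Lemma 4.5 and (7), every fibre of $\rho\circ e_0^{-1}$ has diameter at most $\sigma$. This contradicts $\sigma<w(\mathcal M)$.

Thus $k=r$. If $r=0$, both $f$ and its lift are fundamental and the proof is complete. Assume that $r>0$, and lift the system to the universal cover $\widetilde{\mathcal M}$. The lifted system is kinematic, and its saturated algebra, residual distribution and phase hyperplanes are the lifts of those on $\mathcal M$. We use the same symbols for them.

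*Step 2: the phases are global.* On $\widetilde{\mathcal M}$ the phase hyperplanes separate into $k$ invariant foliations $\mathcal P_1,\dots,\mathcal P_k$ of codimension one. A field in $\mathfrak L$ that vanishes at a point is tangent to $\mathcal P_j$ along the whole leaf through that point. If this leaf were dense, a cofinite subspace would be tangent to $\mathcal P_j$ everywhere, contrary to Lemma 4.1(3). By Molino's theorem, the leaves are therefore the fibres of a fibration over a one-dimensional manifold. The base is simply connected, so the fibration is a function $\theta_j:\widetilde{\mathcal M}\to\mathbb R$.

Each $g\in\mathfrak L$ satisfies $g\theta_j=a_j^g(\theta_j)$. The system thus projects to a kinematic system $\Sigma_j$ on $\mathbb R$ with saturated algebra $\{a_j^g\mid g\in\mathfrak L\}$. By Lemma 4.1(3), the kernel of $g\mapsto a_j^g$ is not cofinite, so $\Sigma_j$ is not fundamental.

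*Step 3: the cover is a product.* By Lemma 4.3, the $\mathrm d\theta_j$ form a coframe of $\mathcal D$. For $g\in\mathfrak u$, let $g^j$ be the section of $\mathcal D$ determined by $g^j\theta_i=\delta_{ij}\,g\theta_j$. It is admissible. By Lemma 4.5 on $\widetilde{\mathcal M}$ and by (7), each of its integral curves projects into a compact subset of $\mathcal M$. Over such a subset $g^j$ has bounded length in the lifted metric, because locally it is the lift of one of $k$ smooth fields on $\mathcal M$. Hence $g^j$ is complete.

Each field $\gamma_*g^j$, $\gamma\in\Gamma$, is complete and tangent to $\mathcal D$. Under $\theta=(\theta_1,\dots,\theta_k)$ it projects to a field of the form $a(\theta_j)\partial_j$ on $\mathbb R^k$. Some $g\in\mathfrak u$ has $a_j^g\not\equiv0$, and $\Gamma$ is transitive on the values of $\theta_j$. So, for any $t\in\mathbb R^k$, we can choose $k$ of these fields whose projections form a basis at $t$.

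Composing their flows identifies $\theta^{-1}(U)$ with $\theta^{-1}(t)\times U$ for a neighbourhood $U$ of $t$, with $\mathcal D$ tangent to the second factor. It follows that every leaf of $\mathcal D$ is a covering space of $\mathbb R^k$, and hence is mapped diffeomorphically onto it. We obtain $\widetilde{\mathcal M}=\mathcal N\times\mathbb R^k$, where $\mathcal N=\theta^{-1}(0)$ and the leaves of $\mathcal D$ are the sets $\{z\}\times\mathbb R^k$.

Since $[\mathfrak L,\mathcal D]\subset\mathcal D$, the system also projects to a kinematic system on $\mathcal N$. Its saturated algebra is $\mathfrak L/\mathfrak I$, which is finite-dimensional. The system on $\mathcal N$ is therefore fundamental.

*Step 4: deck transformations.* A deck transformation is a symmetry, so it preserves $\mathcal D$ and permutes the $\mathcal P_j$. If it takes $\mathcal P_i$ to $\mathcal P_j$, it induces a diffeomorphism $\chi$ of $\mathbb R$ that takes $\Sigma_i$ to $\Sigma_j$. If $i\ne j$, the hypersurface $\{\theta_j=\chi(\theta_i)\}$ would be invariant under the system, contrary to controllability. Every deck transformation thus has the form
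$$(z,\theta)\mapsto(\kappa(z),\chi_1(\theta_1),\dots,\chi_k(\theta_k)),$$
where $\chi_j$ is a symmetry of $\Sigma_j$.

Suppose that some $\Sigma_j$ has a trivial symmetry group. Then $\theta_j$ descends to $\mathcal M$. By Lemma 5.3(2), the fields $a_j^g$, $g\in\mathfrak u$, have finitely many common zeros, so they have an unbounded orbit. Since the fields in $\mathfrak u$ are complete, this orbit is the image under $\theta_j$ of a $\mathfrak u$-orbit. That is impossible, because $\mathfrak u$-orbits in $\mathcal M$ are relatively compact.

By Lemma 5.3(1), each $\theta_j$ can therefore be chosen so that the symmetries of $\Sigma_j$ are the integer translations. This gives both conditions of Definition 5.2. ∎

## 6 Observer Architecture for Quasi-Fundamental Systems

This section constructs models with small slip and shows that their dimension has the optimal order.

### 6.1 Particle Models

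The architecture combines the synchronous model of the fundamental factor with $K$ simulated trajectories of each oscillator.

**Lemma 6.1.** Let $f$ be quasi-fundamental. There is a Lie group $\mathbf G$ such that, for every $K\ge1$, $f$ has a normalised model of dimension $\dim\mathbf G+kK$ with the following property. When the error is lifted to $\mathcal N\times\mathbb R^k$, its $\mathcal N$-component is constant and each of its other components remains within $1/K$ of its initial value. □

*Proof.* Take $\mathbf G$ to be the connected group that integrates the saturated algebra of the system on $\mathcal N$. Each map $\kappa$ in Definition 5.2 is a symmetry of that system, so it commutes with the action $\phi$. Define
$$\Delta_K=\{p\in\mathbb R^K\mid p_0<p_1<\dots<p_{K-1}<p_0+1\},$$
and extend the indices by $p_{s+K}=p_s+1$.

We first interpolate a configuration $p$ by a diffeomorphism. Choose a smooth function $b$ on $[0,1]$ that is positive in the interior and flat at both ends. The map $\lambda\mapsto\int_0^1\exp(\lambda b(u))\,\mathrm du$ is a diffeomorphism from $\mathbb R$ to $(0,\infty)$. Let $L$ be its inverse. For $s\in\mathbb Z$ and $x\in[0,1]$, put
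$$\psi_p\Big(\frac{s+x}K\Big)=p_s+\frac1K\int_0^x\exp\Big(L\big(K(p_{s+1}-p_s)\big)\,b(u)\Big)\mathrm du.$$
At each node $s/K$, the derivative of $\psi_p$ agrees with $1$ to infinite order. So $\psi_p$ is an increasing diffeomorphism of $\mathbb R$ that depends smoothly on $p$. It commutes with integer translations and takes $s/K$ to $p_s$. It is the identity when $p_s=s/K$ for all $s$. Adding a constant to all the $p_s$ adds that constant to $\psi_p$.

Let $\mathcal G=\mathbf G\times(\Delta_K)^k$, with state $\hat X=(Q,p^1,\dots,p^k)$ and dynamics
$$\dot Q=Q\Lambda(v),\qquad\dot p^j_s=\sum_iv_i\,a_{ij}(p^j_s).$$
Scalar periodic flows preserve the inequalities defining $\Delta_K$, so the input vector fields are complete. Define
$$e(\hat X,(z,\theta))=\big(\phi(Q^{-1},z),\ \psi_{p^1}^{-1}(\theta_1),\dots,\psi_{p^k}^{-1}(\theta_k)\big).\tag{8}$$
Each $e_{\hat X}$ commutes with the deck transformations and so descends to a diffeomorphism of $\mathcal M$. Varying $Q$ and translating each $p^j$ shows that $\hat X\mapsto e^{-1}_{\hat X}(\mathring\xi)$ is a surjective submersion. The initial state $Q=I$, $p^j_s=s/K$ makes the model normalised.

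The first component of (8) is the constant error of the fundamental factor. By uniqueness of solutions, $p^j_s\le\theta_j<p^j_{s+1}$ holds for all time if it holds initially. The corresponding component of the error then stays in $[s/K,(s+1)/K)$. ∎

Combining this construction with Section 5 gives the main result.

**Theorem 6.2.** Let $f$ be a kinematic system on $\mathcal M$, where $\mathcal M$ is a compact Riemannian manifold or a Euclidean space. The following are equivalent.

1. Some model has slip less than $w(\mathcal M)$. For Euclidean space, this means that some model has finite slip.
2. For every $\varepsilon>0$, some model has slip at most $\varepsilon$.
3. The system is quasi-fundamental. □

*Proof.* Lemma 2.4 shows that (2) implies (1), and Theorem 5.4 shows that (1) implies (3). Assume (3), and take the model of Lemma 6.1.

The fields $\partial/\partial\theta_j$ descend to $\mathcal M$. If $\mathcal M$ is compact, they have bounded length, so
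$$\sigma\le C_0/K\tag{9}$$
for a constant $C_0$ independent of $K$.

If $\mathcal M=\mathbb R^m$, then $\mathcal N$ is a contractible homogeneous space of a connected Lie group, so its isotropy groups are connected. By Mostow's theorem [19], the quotient of a connected Lie group by a closed connected subgroup is a vector bundle over a closed manifold. Here that closed manifold is contractible and hence a point, so $\mathcal N$ is diffeomorphic to $\mathbb R^{m-k}$. Compose (8) with the resulting diffeomorphism $\mathcal N\times\mathbb R^k\to\mathbb R^{m-k}\times\mathbb R^k$. This gives an error function with Euclidean slip at most $\sqrt k/K$. ∎

**Corollary 6.3.** Let $f$ be a kinematic system on a compact Riemannian manifold that does not fibre over the circle. Then either $f$ is fundamental or every model has slip at least $w(\mathcal M)$. On $\mathrm S^m$, $m\ge2$, and on $\mathrm{SO}(3)$, with the metrics of Lemma 2.4, every model of a non-fundamental kinematic system has slip exactly $\pi$. □

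*Proof.* A quasi-fundamental system with $k=0$ is fundamental. If $k\ge1$, then $\theta_1$ induces a submersion $\mathcal M\to\mathbb R/\mathbb Z$, which is a fibration by compactness. The first assertion now follows from Theorem 5.4. The listed manifolds have finite fundamental group, so they do not fibre over the circle. Their width and their diameter both equal $\pi$. ∎

### 6.2 The Dimension of a Model

Let $n(\varepsilon)$ be the least dimension of a normalised model with slip at most $\varepsilon$. Set $n(\varepsilon)=\infty$ if there is no such model.

**Theorem 6.4.** Let $f$ be a kinematic system on a compact Riemannian manifold. On the interval $0<\varepsilon<w(\mathcal M)$, exactly one of the following holds.

1. The system is fundamental, and $n(\varepsilon)$ is bounded.
2. The system is quasi-fundamental but not fundamental, and $c/\varepsilon\le n(\varepsilon)\le C/\varepsilon$ for constants $c,C>0$.
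3. The system is not quasi-fundamental, and $n(\varepsilon)=\infty$. □

*Proof.* In view of Theorem 5.4 and (9), only the lower bound in case 2 remains. By Theorem 6.2 we may use the decomposition given by Theorem 5.4, and it has $k\ge1$.

Take a normalised model of dimension $n$, and let $\mathfrak h$ be as in Lemma 3.3. By Lemma 5.3(2), the projection of $\mathfrak h$ under $\theta_1:\mathcal M\to\mathbb R/\mathbb Z$ has at most $n$ common zeros. One of its orbits therefore contains an open arc of length $1/n$, whose diameter is at least $1/(2n)$. All vector fields on $\mathcal M$ are complete, so this orbit is the image of an $\mathfrak h$-orbit. Since $e_0=\mathrm{id}$, that $\mathfrak h$-orbit has diameter at most $\sigma$. If $L_1$ is a Lipschitz constant for $\theta_1$, then $\sigma\ge1/(2L_1n)$. ∎

## 7 Examples

The first example shows the jump from slip $0$ to slip $\pi$. The second determines the optimal slip on the circle exactly. The third shows why two of the hypotheses are needed.

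### 7.1 Bearings with a Gravity-Sensitive Gyroscope

Suppose that the scale factor of a gyroscope depends on the direction of gravity $\eta\in\mathrm S^2$, so that
$$\dot\eta=-\mu(\eta)\,\Omega\times\eta,\qquad\mu(\eta)=1+\delta\eta_3,\qquad|\delta|<1,$$
with input $\Omega\in\mathbb R^3$. This is a kinematic system. For $\delta=0$ it is the fundamental bearing system of [1, §7.1].

The input vector fields satisfy $f_3\eta_3=0$, $f_1\eta_3=-\mu\eta_2$ and $f_3^2\eta_2=-\mu^2\eta_2$. Hence
$$(\operatorname{ad}_{f_3}^{2s}f_1)\,\eta_3=(-1)^{s+1}\mu^{2s+1}\eta_2,\qquad s=0,1,2,\dots$$
For $\delta\ne0$ these functions are linearly independent, so the system is not fundamental. However small $\delta\neq0$ is, no model has uniformly stable error, and every model has slip $\pi$. This is so even when $\delta$ is known exactly.

### 7.2 A Single Phase Oscillator

Let $f$ be a non-fundamental kinematic system on the circle of length $1$. By Lemma 5.3, the symmetry group of its lift is infinite cyclic. Let $q$ be the index of the deck group in it. Then the least slip among all models of dimension $n\geq1$ is exactly
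$$\min\Big\{\frac12,\ \frac1{qn}\Big\}.\tag{10}$$

For the lower bound, $\mathfrak h$ has at most $qn$ common zeros on the circle. The components of their complement are orbits, and $e_0$ maps one of them to a set of length at least $1/(qn)$. For the upper bound, use the coordinate of Lemma 5.3(1), in which the circle is $\mathbb R/q\mathbb Z$. Apply Lemma 6.1 with $K=n$, and compose the error with $\theta\mapsto\theta/q$.

As a concrete case, consider
$$\dot\theta=v_1+v_2(\sin2\pi\theta+\delta\sin4\pi\theta).\tag{11}$$
For $\delta=0$ the system is fundamental, through the Möbius action familiar from sinusoidally coupled oscillators [20]. For $\delta\neq0$, brackets with $\partial_\theta$ separate the two harmonics, and further brackets generate all the others. The symmetries of the lift are the integer translations, so $q=1$. The optimal slip in dimension $n\ge2$ is therefore $1/n$, for every $\delta\neq0$.

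### 7.3 Normalisation and Drift

Normalisation cannot be removed from Theorem 6.4. Let $a_v$ be the right side of (11) with $\delta\ne0$, and consider the system
$$\dot x=a_v(x),\qquad\dot y=\lambda a_v(x)+v_3$$
on the flat torus $\mathbb R^2/\mathbb Z^2$. Here $(1,\lambda)$ is the contracting eigenvector of a hyperbolic matrix $A\in\mathrm{SL}(2,\mathbb Z)$. The system is not fundamental, but it is quasi-fundamental with $\theta=x$ and $z=y-\lambda x$. The error (8) moves a bounded distance in the direction $(1,\lambda)$. The error functions $A^s\circ e$ therefore have slip tending to zero as $s\to\infty$, while the dimension stays fixed.

The absence of drift cannot be removed from Theorem 5.1. The system $\dot x=-\tanh x+v$ on $\mathbb R$ has an infinite-dimensional Lie algebra, since the derivatives of $\tanh$ are linearly independent. Nevertheless, for a copy of the system with error $e=x-\hat x$, the quantity $|e|$ never increases. The theorems do apply to a controllable system with complete drift and input fields once the drift is treated as a further input, a change that has no effect on exact synchrony. We do not classify systems with drift when only forward time is considered.

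## 8 Conclusion

This paper determined what is gained by relaxing synchrony for controllable driftless systems and input-affine models with complete input vector fields. First, relaxing a constant error to a uniformly stable error admits no new systems. Second, on compact manifolds and Euclidean spaces, allowing any positive slip below the width admits exactly the quasi-fundamental systems. Third, on compact manifolds the systems gained in this way need normalised models of dimension proportional to the inverse tolerance, and simulated trajectories of the oscillators attain this order. On $\mathrm S^2$ and $\mathrm{SO}(3)$, the state spaces of bearing and attitude estimation, a non-fundamental kinematic system has the largest possible slip for every model. Any guarantee on its error that is uniform in the input and in time must therefore come from the measurements.
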